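# Characterization of the transitive symmetry groups that allow query-efficient optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimation of distribution algorithm (EDA) divides the injective objective functions into classes on which it behaves identically. Under two-tournament selection, these classes are the orbits of a permutation group of the search space. This paper determines how much such a symmetry limits the search. Let $\Gamma$ be any transitive group on $N$ solutions. Let $\theta$ be its thickness, the largest degree of an alternating group that is a quotient of a subgroup of $\Gamma$ (taken to be at least 4). We prove that every $\Gamma$-invariant algorithm needs at least $\theta/(4\log N)$ expected evaluations on every function with a unique optimum. Conversely, every class of injective functions can be optimized with at most $17\,\theta\log N/\log\theta$ evaluations. A number of evaluations polynomial in $\theta$ and $\log N$ is also achieved on almost all classes by ranking-based algorithms, and on some class by an EDA whose group is exactly $\Gamma$. In these upper bounds only evaluations are counted, and the algorithm is tailored to the class. In this sense, the no free lunch phenomenon of a large alternating group is the only obstacle that transitive symmetry creates. We deduce a nearly sharp trade-off between the speed of an algorithm and the number of its classes, and a linear versus exponential dichotomy for the groups of unbiased algorithms.

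*Keywords:* Estimation of distribution algorithms; Equivalence classes; Black-box complexity; No free lunch; Permutation groups

## 1. Introduction

Estimation of distribution algorithms (EDAs) [1] optimize a function by repeatedly fitting a probabilistic model to good solutions and sampling from it. Like most heuristics, they are insensitive to certain rearrangements of the search space. This invariance is often regarded as a design principle [2], because whatever is known about one problem transfers to all its rearrangements.

Echegoyen, Mendiburu, Santana and Lozano [3,4] turned this observation into a taxonomy of problems. They call two injective functions equivalent when an EDA assigns the same probabilities to the same ranks in every generation, from every initial population. They describe equivalent functions for several factorizations and measure the difficulty of each class for three variables. They also propose to study the classes through subgroups of the symmetric group, independently of any particular algorithm. A related inventory of small landscapes is given in [5].

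This proposal contains a conflict. A taxonomy is informative when its classes are large, but an algorithm must treat all the members of a class alike. In the extreme case of a single class, the no free lunch theorems [6–8] show that the algorithm is no better than blind search. It is therefore natural to ask which taxonomies can belong to an efficient algorithm, and how difficult their classes are.

Black-box complexity [9] provides the language for these questions. It has been developed for the symmetries of the hypercube [10] and for algorithms that only use ranks [11], mainly on particular benchmark functions. Rowe and Vose [12] consider general groups and show that nothing is lost by using an algorithm with the symmetry of the problem class. Their result does not say what the resulting cost is. In query complexity, the cost of identifying an unknown group element exactly is the base size of the group (see [13]), but this can be exponentially larger than the cost of finding the optimum. The closest work in spirit is that of Ben-David et al. [14], who use the structure of primitive groups to study which symmetries permit large quantum speedups. The inversion of a random symmetry appears in the same context in [15]. We know of no earlier characterization of the groups that permit efficient optimization.

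The present work gives such a characterization under three conventions: i) the search space has $N$ elements and the group $\Gamma$ is transitive, as it is for every fixed Bayesian network, ii) the cost is the expected number of evaluations, and iii) the algorithms in the upper bounds may depend on the class, which consists of injective functions. The answer is governed by the thickness $\theta$ of $\Gamma$, the largest degree of an alternating group involved in it.

Firstly, we prove that every class of injective functions has black-box complexity between
$$\frac{\theta}{4\log N}\qquad\text{and}\qquad \frac{17\,\theta\log N}{\log\theta}.$$
The lower bound holds for every function with a unique optimum. The difficulty in proving it is that the alternating group need not permute any set of solutions freely, and several evaluations might jointly reveal much more about it than they do separately. We exclude this by means of a theorem from Babai's graph isomorphism algorithm [16]. The upper bound uses results on primitive groups [17,18].

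Secondly, we show that the characterization survives when only ranks are available. Some class can be solved with $O(\theta\log N+\log^3N)$ evaluations, and almost all classes with a number polynomial in $\theta$ and $\log N$. Moreover, every transitive group is the group of an EDA that solves some class at such a polynomial cost.

Thirdly, we show that an efficient algorithm cannot have a coarse taxonomy. If it solves even one function with a unique optimum in $T$ expected evaluations, its group has at least $N!/(4T\log N)^{N-1}$ classes.

Finally, for groups that contain the symmetries of $\{0,1\}^n$, $n\ge7$, there is no intermediate behavior. Either every class of injective functions can be solved with $2n+45$ evaluations, or every function with a unique optimum requires $2^{n-4}$.

Section 2 fixes the notation and states the results that we take from group theory. Section 3 relates equivalence classes to groups. Sections 4 and 5 prove the lower and upper bounds, and Section 6 treats ranking-based algorithms and EDAs. Section 7 gathers the characterization, which Section 8 applies to binary spaces. Section 9 discusses non-injective functions and intransitive groups, and Section 10 concludes.

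## 2. Background

### 2.1. Optimization problems

We maximize a function $f:\mathcal X\to\mathbb R$, where $|\mathcal X|=N\ge2$. Logarithms are binary unless a base is shown, $[t]=\{1,\dots,t\}$, and all constants in $O(\cdot)$ are absolute. An injective function induces a ranking $\pi:[N]\to\mathcal X$, in which $\pi(1)=x^*$ is the optimum.

A black-box algorithm evaluates solutions one after another. Each choice may depend on random bits and on the values already seen. The algorithm is *ranking-based* if it only uses the relative order of those values. Its cost $T(f)$ is the number of evaluations up to and including the first evaluation of an optimum.

### 2.2. Estimation of distribution algorithms

An EDA consists of a rank-based selection scheme and an approximation step $\mathcal M$. We allow $\mathcal M$ to be any map from distributions on $\mathcal X$ to distributions on $\mathcal X$.

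With a finite population, the algorithm starts from the uniform distribution. In each generation it samples a population, selects some individuals, and applies $\mathcal M$ to their empirical distribution. In two-tournament selection, $2\mu$ independent samples are paired and the $\mu$ winners are selected.

With an infinite population, we follow [4] and record the vector $\mathbf p=(p_1,\dots,p_N)$ of the probabilities of the ranks. Selection is a map $\phi$ on these vectors. Letting bijections act on distributions by transport, one generation is
$$\mathcal G_\pi=\pi^{-1}\circ\mathcal M\circ\pi\circ\phi .$$
Two-tournament selection squares each tail sum $\sum_{j\ge i}p_j$, so in this case $\phi$ is a bijection of the simplex.

### 2.3. Permutation groups

We use the terminology of [19]. For a permutation group $H$, we write $H_z$ for the stabilizer of a point and $H_{(Z)}$ for the pointwise stabilizer of a set. A *base* is a set $Z$ with $H_{(Z)}=1$, and $b(H)$ is the smallest size of a base. An element is determined by its values on a base. Hence a group of degree $d$ has order at most $d^{b(H)}$.

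**Definition 1.** The *thickness* $\theta$ of a group is the largest $t\ge5$ such that the alternating group $A_t$ is a quotient of one of its subgroups. If there is no such $t$, we set $\theta=4$.

The name is taken from Babai [20]. We need five published results. Except for Fact 2, their cited proofs use the classification of finite simple groups.

**Fact 1** (Unaffected Stabilizer Theorem [16, Theorem 1.3.1]). *Let $H\le\mathrm{Sym}(\mathcal X)$ and let $\psi:H\to A_t$ be a surjective homomorphism, with $t>\max\{8,2+\log N\}$. Call $z$ unaffected if $\psi(H_z)=A_t$. Then $\psi$ maps the pointwise stabilizer of all the unaffected points onto $A_t$. In particular, some point is affected.*

**Fact 2** ([19, Theorem 5.2A]). *Let $t\ge9$, let $1\le r\le t/2$, and let $L\le A_t$ have index less than $\binom tr$. Then either $t$ is even and the index is $\frac12\binom t{t/2}$, or $L$ preserves a set $\Lambda\subset[t]$ with $|\Lambda|<r$ and contains $\mathrm{Alt}([t]\setminus\Lambda)$.*

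**Fact 3** ([17, Theorem 1.1]). *A primitive group $P$ of degree $d$ has order at most $d^{1+\log d}$, or is a Mathieu group with $d\le24$, or is of subset type. The last case means that $(A_m)^s\le P\le S_m\wr S_s$, acting on the $s$-tuples of $\kappa$-subsets of $[m]$, where $1\le\kappa\le m/2$ and $d=\binom m\kappa^s$.*

**Fact 4** ([18, Theorem 1.1]). *A primitive group $P$ of degree $d$ satisfies $b(P)\le2\log|P|/\log d+24$.*

**Fact 5** ([17, Corollary 1.5]). *Let $t\ge4$. A permutation group of degree $N$ with no alternating composition factor of degree greater than $t$ has order at most $(t!)^{(N-1)/(t-1)}\le t^{N-1}$.*

## 3. Equivalence classes and symmetry groups

According to [4, Definition 1], two rankings are equivalent when they generate the same sequence of probability vectors from every initial vector. This amounts to $\mathcal G_{\pi_1}=\mathcal G_{\pi_2}$. The following simple observation makes precise the algebraic description suggested in [4].

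**Definition 2.** The *symmetry group* of an EDA is $\Gamma=\{\sigma\in\mathrm{Sym}(\mathcal X):\mathcal M\circ\sigma=\sigma\circ\mathcal M\}$.

**Proposition 1.** *If $\phi$ is surjective, then $\pi_1$ and $\pi_2$ are equivalent if and only if $\pi_2\pi_1^{-1}\in\Gamma$. There are $N!/|\Gamma|$ classes, all of the same size.*

**Proof.** Since $\phi$ is surjective, $\mathcal G_{\pi_1}=\mathcal G_{\pi_2}$ holds exactly when $\pi_1^{-1}\mathcal M\pi_1=\pi_2^{-1}\mathcal M\pi_2$. This says that $\pi_2\pi_1^{-1}$ commutes with $\mathcal M$. The action of $\Gamma$ on rankings is free, which gives the count. □

Accordingly, for any group $\Gamma$ we call $\{f\circ\sigma:\sigma\in\Gamma\}$ the *class* of $f$. When counting classes, we identify injective functions with their rankings.

An algorithm is *$\Gamma$-invariant* if, for all $f$ and all $\sigma\in\Gamma$, applying $\sigma$ to its run on $f\circ\sigma$ gives the law of its run on $f$. By induction on the generations, a finite-population EDA is invariant under its symmetry group.

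**Definition 3.** The *complexity* of the class of $f$ is
$$\mathrm{bb}(f)=\inf_{\mathcal A}\ \max_{\sigma\in\Gamma}\ \mathbb E\,T_{\mathcal A}(f\circ\sigma),$$
where $\mathcal A$ ranges over black-box algorithms. Restricting $\mathcal A$ to ranking-based algorithms defines $\mathrm{rb}(f)\ge\mathrm{bb}(f)$.

These numbers are also the best expected costs on the single function $f$ among $\Gamma$-invariant algorithms of the respective kind (compare [12]). Indeed, an invariant algorithm has the same cost on the whole class. Conversely, any algorithm becomes invariant if it is run on $f\circ\tau$ for a uniformly random $\tau\in\Gamma$.

If $f$ is injective, observing $f(\sigma x)$ is the same as observing $\sigma x$. Therefore $\mathrm{bb}(f)$ is the cost of finding $\sigma^{-1}x^*$ by querying an unknown $\sigma\in\Gamma$.

In Sections 4–6, $\Gamma$ is an arbitrary transitive group on $\mathcal X$ and $\theta$ is its thickness.

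## 4. Thickness and the lower bound

Assume for the moment that $\theta>4\log N$. Then $5\le\theta\le N$, and $\theta>4\log\theta$ forces $\theta\ge17$. Let $k$ be the largest integer such that $k\le\theta/2$ and $\binom\theta k\le N$. Since $\binom\theta k\ge(\theta/k)^k\ge2^k$, we have
$$1\le k\le\log N<\theta/4. \tag{1}$$

We attach to each solution at most $k$ of the $\theta$ letters permuted by the alternating group. Sets of this kind are also used in [16]. The essential property is the third one below: fixing several solutions leaves all the remaining letters free.

**Lemma 1.** *Assume $\theta>4\log N$ and let $y\in\mathcal X$. There are a subgroup $H\le\Gamma$, a surjective homomorphism $\psi:H\to A_\theta$, and sets $\Lambda(z)\subset[\theta]$ for $z\in\mathcal X$, such that:*

i) *$|\Lambda(z)|\le k$ for all $z$, and $\Lambda(y)\neq\emptyset$;*

ii) *$\Lambda(hz)=\psi(h)\Lambda(z)$ for all $h\in H$;*

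iii) *if $Z\subseteq\mathcal X$ and $U=\bigcup_{z\in Z}\Lambda(z)$ has at most $\theta/2$ elements, then $\psi(H_{(Z)})\supseteq\mathrm{Alt}([\theta]\setminus U)$.*

**Proof.** Definition 1 provides $H$ and $\psi$. By Fact 1, some point is affected. Since $\Gamma$ is transitive, we may conjugate $H$ and $\psi$ so that $y$ is affected.

For each $z$, the index of $\psi(H_z)$ in $A_\theta$ is at most $|H:H_z|\le N$. By (1), $k+1\le\theta/2$, and so $N<\binom\theta{k+1}$. For even $\theta$, we also have $\frac12\binom\theta{\theta/2}\ge2^{\theta/2-1}>N$. Fact 2 therefore gives a set $\Lambda(z)$ of size at most $k$ such that $\psi(H_z)$ preserves $\Lambda(z)$ and contains $\mathrm{Alt}([\theta]\setminus\Lambda(z))$. The set $\Lambda(y)$ is nonempty because $y$ is affected. This proves i).

The complement of $\Lambda(z)$ is the only orbit of $\psi(H_z)$ with more than $\theta/2$ elements. Since $H_{hz}=hH_zh^{-1}$, we obtain ii).

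For iii), put $A=\mathrm{Alt}([\theta]\setminus U)$ and $H'=\psi^{-1}(A)$. If $z\in Z$, every element of $A$ has a preimage in $H_z$, and that preimage belongs to $H'$. Thus $\psi(H'_z)=A$, so every point of $Z$ is unaffected by $\psi:H'\to A$. The degree of $A$ is at least $\theta/2$. This exceeds 8, and it also exceeds $2\log N\ge2+\log N$. Fact 1 applied to $H'$ yields $\psi(H'_{(Z)})=A$. □

**Theorem 1.** *Assume $\theta>4\log N$ and let $\sigma$ be uniformly distributed in $\Gamma$. Consider any algorithm that adaptively chooses $x_1,x_2,\dots$ and observes $\sigma x_1,\sigma x_2,\dots$. For every $y\in\mathcal X$ and every integer $0\le t\le\theta/(2k)$,*
$$\Pr\big[y\in\{\sigma x_1,\dots,\sigma x_t\}\big]\le\frac{tk}{\theta}.$$

**Proof.** Take $H,\psi,\Lambda$ from Lemma 1 and fix a letter $\alpha\in\Lambda(y)$. We can write $\sigma=h\tau$, with $h\in H$ and $\tau\in\Gamma$ independent and uniform. Condition on $\tau$ and on the random bits of the algorithm. We are left with a deterministic algorithm that queries a uniform $h\in H$ at the points $x_i'=\tau x_i$ and receives $z_i=hx_i'$.

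Let $Z_i=\{z_1,\dots,z_i\}$ and $U_i=\bigcup_{z\in Z_i}\Lambda(z)$, so that $|U_i|\le ik$. Fix a history of length $i<t$ with $\alpha\notin U_i$, and an element $h_0\in H$ consistent with it. Given this history, $h=gh_0$ with $g$ uniform in $H_{(Z_i)}$.

The point $z=h_0x'_{i+1}$ is now fixed, and $z_{i+1}=gz$. By ii),
$$\alpha\in\Lambda(z_{i+1})\iff\psi(g)^{-1}\alpha\in\Lambda(z).$$
The letter $\psi(g)^{-1}\alpha$ is uniform on the orbit of $\alpha$ under $\psi(H_{(Z_i)})$. By iii), this orbit has at least $\theta-ik$ elements. Hence the displayed event has conditional probability at most $k/(\theta-ik)$, and
$$\Pr[\alpha\notin U_t]\ge\prod_{i=0}^{t-1}\Big(1-\frac k{\theta-ik}\Big)=1-\frac{tk}\theta .$$
If $y\in Z_t$, then $\alpha\in U_t$. The result follows. □

For $\Gamma=\mathrm{Sym}(\mathcal X)$ we have $\theta=N$ and $k=1$, and we recover the no free lunch probability $t/N$. In general, no algorithm hits a given target more often than blind search among $\theta/k$ objects, within the stated range of $t$.

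**Corollary 1.** *Every function $f$ with a unique optimum satisfies*
$$\mathrm{bb}(f)\ge\frac{\theta}{4\log N}.$$
*If $\theta>4\log N$, then $\mathrm{bb}(f)\ge\theta/(4k)$. If $\theta\ge\log^2N>16$, then $\mathrm{bb}(f)\ge\theta/(8\log_\theta N)$.*

**Proof.** If $\theta\le4\log N$, the first bound follows from $T\ge1$. Otherwise, apply Theorem 1 with $y=x^*$, noting that $\sigma x$ determines $f(\sigma x)$. For uniform $\sigma$, we get $\Pr[T>t]\ge1/2$ for $0\le t\le\theta/(2k)$. Summing gives $\mathbb ET\ge\theta/(4k)$, and (1) gives the first bound.

If $\theta\ge\log^2N>16$, then $\theta>4\log N$ and $k\le\sqrt\theta$. Thus $N\ge(\theta/k)^k\ge\theta^{k/2}$, which means $k\le2\log_\theta N$. □

## 5. Blocks and the upper bound

### 5.1. Descending through the blocks

We decompose the group into primitive pieces, as is usual in algorithms for permutation groups [21]. Fix a maximal chain of $\Gamma$-invariant partitions of $\mathcal X$. Level 0 consists of the singletons and level $\ell$ consists of $\mathcal X$. The parts are called *blocks*.

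A block of level $i$ contains $d_i\ge2$ blocks of level $i-1$, called its *children*. Its stabilizer induces a primitive group $P_i$ on them, which is the same up to relabeling for all blocks of that level. We have $\prod_i d_i=N$ and $\ell\le\log N$.

**Lemma 2.** *If $P_i$ is of subset type with parameters $m,\kappa,s$, then $m\le\min\{\theta,d_i\}$, $\kappa s\le\log d_i$, and $b(P_i)\le2m+2\log d_i+26$. Otherwise, $b(P_i)\le2\log d_i+26$.*

**Proof.** In the first case, $A_m$ is a subgroup of $P_i$, which is a quotient of a subgroup of $\Gamma$. Hence $m\le\theta$. We also have $d_i\ge m^s$ and $d_i\ge2^{\kappa s}$. From $|P_i|\le(m!)^ss!$ we get
$$\log|P_i|/\log d_i\le m+\log s\le m+\log d_i,$$
and Fact 4 applies. In the second case, Fact 3 leaves two possibilities. If $d_i\le24$ the bound is trivial, and if $|P_i|\le d_i^{1+\log d_i}$ it follows from Fact 4. □

In particular, with $\beta=\lceil2\theta+2\log N+26\rceil$,
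$$b(P_i)\le\beta\qquad\text{and}\qquad|P_i|\le N^\beta. \tag{2}$$

Let $B_i$ be the block of level $i$ that contains $x^*$. On the function $f\circ\sigma$, our algorithms determine the blocks $C_i=\sigma^{-1}B_i$ for $i=\ell,\dots,0$.

Suppose that $C_i$ is known, and choose $\tau\in\Gamma$ with $\tau B_i=C_i$. Then $\sigma\tau$ stabilizes $B_i$ and induces an unknown element $g\in P_i$. For each child $D$ of $B_i$, evaluating a point of $\tau D$ returns the value of $f$ at a point of $gD$. Since $C_{i-1}=\tau(g^{-1}B_{i-1})$, it suffices to find $g^{-1}B_{i-1}$. We call this the *descent step* at level $i$.

**Theorem 2.** *Every injective function $f$ satisfies*
$$\mathrm{bb}(f)\le1+\sum_{i=1}^\ell b(P_i)\le17\,\theta\log_\theta N .$$

**Proof.** At level $i$, evaluate one point of $\tau D$ for each $D$ in a smallest base of $P_i$. By injectivity this reveals each $gD$, and hence $g$. One last evaluation is made at the point of $C_0$. This proves the first inequality.

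The function $t/\log t$ is at most 2 for $t=2,3,4$ and is increasing for $t\ge4$. Therefore $\min\{\theta,d_i\}\le\theta\log_\theta d_i$. By Lemma 2,
$$1+\sum_i b(P_i)\le1+2\theta\log_\theta N+28\log N\le17\,\theta\log_\theta N,$$
where the last step uses $\theta/\log\theta\ge2$. □

### 5.2. Sharpness of the bounds

Put $L=\log_\theta N$. For injective $f$ and $\theta\ge\log^2N>16$, we have proved
$$\frac{\theta}{8L}\le\mathrm{bb}(f)\le17\,\theta L. \tag{3}$$
Thus the complexity is determined up to constant factors whenever $\theta\ge N^\varepsilon$ for a fixed $\varepsilon>0$. Two examples show that neither side of (3) can be improved by more than a constant factor.

*Subsets.* Let $S_m$ act on the $\kappa$-subsets of $[m]$, with $m\ge5$ and $\kappa<m/2$. The action is primitive and $\theta=m$. Fact 4 gives $\mathrm{bb}(f)\le2\theta/L+25$.

*Trees.* Let $\Gamma$ be the automorphism group of the complete $m$-ary tree of depth $\ell$, acting on the leaves, with $m\ge5$. Its composition factors are $A_m$ and groups of order 2, so $\theta=m$ and $L=\ell$.

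Take $\sigma$ uniform and consider a node on the path to the optimum. Whenever a query enters a new child of this node, the image of that child is uniform among those not yet seen. On average, $(m-1)/2$ wrong children are therefore entered before the right one. Each unsuccessful query leaves the path at exactly one node, and the obvious algorithm never repeats a wrong child. Hence
$$\mathrm{bb}(f)=1+\ell(m-1)/2. \tag{4}$$

## 6. Ranking-based algorithms

The algorithm of Theorem 2 recognizes a solution by its exact value, which an EDA with rank-based selection cannot do. We now remove this ability.

### 6.1. Rankings that reveal a group element

Let $P$ be a transitive group of degree $d\ge2$, and let $\rho$ assign the ranks $1,\dots,d$ bijectively to its points. The *spread* of $\rho$ is
$$\eta(\rho)=\min_{g\in P\setminus\{1\}}\frac1{d^2}\sum_x|\rho(gx)-\rho(x)| .$$
It is always at least $2/d^2$. It does not change when $\rho$ is composed with an element of $P$, so we may prescribe the point of rank 1.

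**Lemma 3.** *Suppose that $b(P)\le b$, $Q\ge d$ and $d\ge16b^2\log Q$. Then $\eta(\rho)\ge1/(1024b)$ for all but a fraction $1/Q$ of the bijections $\rho$.*

**Proof.** Let $g\ne1$. Every image of a base under $P$ contains a point moved by $g$. Averaging over these images gives the classical fact that $g$ moves at least $d/b$ points. Its cycles therefore contain $u=\lfloor d/(4b)\rfloor$ disjoint pairs $\{x,gx\}$. Note that $u\ge d/(8b)\ge(b+1)\log Q$.

Choose $\rho$ uniformly and reveal it pair by pair. At least $d/2$ ranks are available at each moment. Given the past, the two ranks of a pair differ by less than $d/64$ with probability at most $(d/32)/(d/2)=1/16$. The probability that this happens for at least $u/2$ pairs is at most
$$2^u16^{-u/2}=2^{-u}\le Q^{-b-1}.$$
Otherwise, the sum for $g$ is at least $(u/2)(d/64)\ge d^2/(1024b)$. A union bound over the at most $Q^b$ elements of $P$ finishes the proof. □

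**Lemma 4.** *An unknown $g\in P$ can be identified with $O(\log|P|/\eta(\rho))$ expected comparisons between numbers of the form $\rho(gx)$.*

**Proof.** Let $h\ne g$. As in [22], $|\rho(gx)-\rho(hx)|$ is at most the number of points $y$ for which $\rho\circ g$ and $\rho\circ h$ order $x$ and $y$ differently. Hence a uniformly random pair $(x,y)$ eliminates $h$ with probability at least $\eta(\rho)$. After $t$ independent pairs, some wrong candidate survives with probability at most $|P|e^{-t\eta(\rho)}$. We stop when one candidate remains. □

### 6.2. An easy class for each group

Fix $x^*$, and for each $i$ choose a ranking $\rho_i$ of the children of $B_i$ with $\rho_i(B_{i-1})=1$. We call an injective function *layered* if, whenever $\rho_i(D)<\rho_i(D')$, every point of $D$ is better than every point of $D'$.

Such functions exist: list $x^*$, then the other children of $B_1$ in order, then the other children of $B_2$, and so on. For a layered function, two evaluations in the descent step compare $\rho_i(gD)$ with $\rho_i(gD')$.

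**Theorem 3.** *Some injective function $f$ satisfies $\mathrm{rb}(f)=O(\theta\log N+\log^3N)$.*

**Proof.** We take $f$ layered, and choose each $\rho_i$ so that the descent step costs $O(\theta\log d_i+\log^3d_i)$. Summing over $i$ then gives the result.

Suppose that $P_i$ is not of subset type, and put $b=2\log d_i+26$. If $d_i<16b^2\log d_i$, take any $\rho_i$ and evaluate one point in every child. Otherwise, choose $\rho_i$ by Lemma 3 with $Q=d_i$, and apply Lemma 4. In both cases the cost is $O(b^2\log d_i)=O(\log^3d_i)$.

Suppose that $P_i$ is of subset type. The *agreement* of two tuples $u,v$ is $\sum_j|u_j\cap v_j|$, and it is preserved by $P_i$. Let $\rho_i$ order the tuples by decreasing agreement with $B_{i-1}$, breaking ties arbitrarily. We must find $v=g^{-1}B_{i-1}$, and a tuple with greater agreement with $v$ always wins a comparison.

Start from any tuple $u$ and visit its $\kappa s$ entries once. For an entry $a\in u_j$, try every element of $[m]\setminus(u_j\setminus\{a\})$ in its place and keep the best. At least one candidate lies in $v_j$, so the one that is kept does too. At the end $u=v$. By Lemma 2, the cost is at most $\kappa sm\le\theta\log d_i$. □

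### 6.3. Almost all classes

A typical ranking is not layered. However, the approximate ranks of a few points identify the block to which they belong, and this replaces the exact values in Theorem 2.

**Theorem 4.** *For all but a fraction $2/N$ of the classes of injective functions,*
$$\mathrm{rb}(f)=O\big((\theta+\log N)^3\log^2N\big).$$

**Proof.** All classes have the same size, so we may draw the ranking uniformly at random. Put $K=(\beta+2)\lceil\log N\rceil$. If $N<8K$, exhaustive search suffices. Otherwise, let $j$ be the lowest level whose blocks have at least $K$ points.

Inside one block of level $j$, choose a union $S$ of children with $K\le|S|<2K$. Let $\mathcal S=\{\gamma S:\gamma\in\Gamma\}$. Each block of level $j$ contains at least one and at most $|P_j|$ members of $\mathcal S$. By (2), $|\mathcal S|\le N^{\beta+1}$. We require two properties of the ranking.

(A) For any disjoint $S',S''\in\mathcal S$, some point of $S''$ has a rank that differs by more than $N/(32K)$ from every rank in $S'$.

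(B) If $d_j\ge32\beta^2\log N$, then in each block of level $j$, ordering the children by their best points gives a ranking of spread at least $1/(1024\beta)$.

For (A), reveal the ranks in $S'$ and then those in $S''$, one at a time. At least $N/2$ ranks remain available, and at most $N/8$ of them are within $N/(32K)$ of a rank in $S'$. A given pair therefore fails with probability at most $4^{-K}\le N^{-2\beta-4}$. Thus (A) fails with probability at most $N^{-2}$.

For (B), the order of the children of each block is uniformly distributed. Lemma 3 with $Q=N^2$ and a union bound over the blocks show that (B) fails with probability at most $1/N$.

Fix a ranking with both properties. One round of the algorithm on $f\circ\sigma$ has three stages.

Firstly, evaluate $(64K)^2$ independent uniform points. For any point $x$ evaluated later, estimate the rank of $\sigma x$ as $N$ times the fraction of these reference points that are at least as good as $x$. The Dvoretzky–Kiefer–Wolfowitz inequality [23] bounds the probability of a uniform error greater than $\varepsilon$ in an empirical distribution function of $q$ samples by $2e^{-2q\varepsilon^2}$. Hence all our estimates are within $N/(64K)$ of the true ranks with probability at least $1-2e^{-2}>0.7$. Assume that they are.

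Secondly, descend to level $j$. For any block $C$ of that level, we can determine $\sigma C$ as follows. Evaluate a member $S_C\subseteq C$ of $\mathcal S$. Find a member $S''$ of $\mathcal S$ whose ranks can be matched bijectively with the estimates, with errors at most $N/(64K)$. The set $\sigma S_C$ is such a member. By (A), any such $S''$ intersects $\sigma S_C$, so it lies in $\sigma C$.

Above level $j$, the algorithm of Theorem 2 only needs the images of blocks of level $j$. We therefore obtain $C_j$ with at most $2K\beta\log N$ evaluations.

Thirdly, search $C_j$, whose children have fewer than $K$ points each. If $d_j<32\beta^2\log N$, evaluate all of $C_j$. Otherwise, use (B) and Lemma 4 for the descent step, comparing two children by evaluating all their points, and then evaluate all of $C_{j-1}$. In both cases the expected cost is $O(K\beta^2\log N)$.

Given accurate estimates, the round finds the optimum at expected cost $O(K^2+K\beta^2\log N)=O(\beta^3\log^2N)$. Abort it when it exceeds ten times this bound or meets an inconsistency. By Markov's inequality, a round succeeds with probability greater than $0.7\cdot0.9>1/2$. Independent repetition proves the theorem. □

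### 6.4. An efficient EDA with a prescribed group

The preceding algorithms have memory. The next one keeps only its current distribution.

**Theorem 5.** *There are an injective function $f$ and an EDA with two-tournament selection and symmetry group exactly $\Gamma$, such that the EDA optimizes every function in the class of $f$ with $O((\theta+\log N)^9\log^6N)$ expected evaluations.*

**Proof.** Choose each $\rho_i$ with spread at least
$$\eta_0=\frac1{128\beta^4\log^2N}.$$
If $d_i\ge16\beta^2\log N$, this is possible by Lemma 3. Otherwise it follows from $\eta\ge2/d_i^2$. Let $f$ be layered with these rankings. The winner of a tournament between two uniform points of $B_i$ lies in the child $D$ with probability
$$w_i(D)=\frac{2(d_i-\rho_i(D))+1}{d_i^2}\le\frac34 .$$

We now define $\mathcal M(q)$. Let $C$ be the smallest block containing the support of $q$, and let $i$ be its level. If $i\ge1$, consider the elements $\gamma\in\Gamma$ with $\gamma C=B_i$ that maximize
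$$\sum_{D\text{ child of }C}q(D)\log w_i(\gamma D).$$
If they all give the same block $\gamma^{-1}B_{i-1}$, let $\mathcal M(q)$ be uniform on that block. In all other cases, including $i=0$, let $\mathcal M(q)$ be uniform on $\mathcal X$. This map commutes with $\Gamma$.

To exclude further symmetries, fix a distribution $q_0$ with distinct irrational entries. For $\sigma\in\mathrm{Sym}(\mathcal X)$, redefine $\mathcal M(\sigma q_0)$ to be $\sigma q_0$ if $\sigma\in\Gamma$, and uniform otherwise. The new map still commutes with $\Gamma$, and evaluating it at $q_0$ shows that it commutes with no other permutation. Finite-population runs are unchanged, since empirical distributions are rational.

Suppose that the EDA runs on $f\circ\sigma$ and its current distribution is uniform on $C_i$, with $i\ge1$. The children containing the $\mu$ winners are independent, with law $w(D)=w_i(\sigma D)$. They all coincide with probability at most $(3/4)^{\mu-1}$. If they do not, then $C=C_i$.

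Each $g\in P_i\setminus\{1\}$ gives a competing law $w'(D)=w_i(g\sigma D)$. By the definition of spread, its total variation distance from $w$ is at least $\eta_0$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that the likelihood of $w'$ is at least that of $w$ is at most
$$\Big(\sum_D\sqrt{w(D)w'(D)}\Big)^\mu\le(1-\eta_0^2)^{\mu/2}.$$
Thus the next distribution is uniform on $C_{i-1}$, except with probability at most
$$(3/4)^{\mu-1}+N^\beta e^{-\mu\eta_0^2/2}.$$
A suitable $\mu=O(\beta\eta_0^{-2}\log N)=O(\beta^9\log^5N)$ makes this at most $1/(2\ell)$.

Whatever happens, each generation moves to a block of lower level or restarts from the uniform distribution on $\mathcal X$. An attempt therefore lasts at most $\ell+1$ generations, and it evaluates the optimum with probability at least $1/2$. The expected cost is at most $4\mu(\ell+1)$. □

## 7. The characterization and the size of a taxonomy

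We can now answer the questions of the introduction.

**Theorem 6.** *For each $n\ge2$, let $\Gamma_n$ be a transitive group on $\{0,1\}^n$. The following statements are equivalent, where "polynomial" means bounded by a polynomial in $n$.*

i) *The thickness of $\Gamma_n$ is polynomial.*

ii) *Some $\Gamma_n$-invariant algorithm optimizes some function with a unique optimum at polynomial expected cost.*

iii) *Some EDA with two-tournament selection and symmetry group $\Gamma_n$ optimizes some injective function at polynomial expected cost.*

iv) *All classes of injective functions have polynomial complexity.*

v) *All but a fraction $2^{1-n}$ of these classes have polynomial ranking-based complexity.*

**Proof.** Theorems 5, 2 and 4 show that i) implies iii), iv) and v), respectively. Each of these implies ii), by Section 3. Finally, ii) implies i) by Corollary 1. □

The same invariant limits how coarse a taxonomy can be.

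**Corollary 2.** *Suppose that an algorithm invariant under a transitive group $\Gamma$ optimizes some function with a unique optimum in $T$ expected evaluations. Then the number of classes of rankings is at least*
$$\frac{N!}{(4T\log N)^{N-1}} .$$

**Proof.** Corollary 1 gives $\theta\le4T\log N$, and Fact 5 gives $|\Gamma|\le\theta^{N-1}$. The number of classes is $N!/|\Gamma|$. □

For an EDA with surjective selection and a transitive group, these are exactly the classes of [4], by Proposition 1. If $N=2^n$ and $T$ is polynomial, there are $(N!)^{1-O(\log(nT)/n)}=(N!)^{1-o(1)}$ of them. The fineness of the taxonomies in [3,4] is thus unavoidable: no other model with a transitive group can remove it while remaining efficient on even one such function.

The trade-off is nearly sharp. The tree group of Section 5.2 has order $(m!)^{(N-1)/(m-1)}\ge(m/e)^{N-1}$, and (4) gives a cost $T\le m\log N$. It therefore has at most $N!/(T/(e\log N))^{N-1}$ classes.

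## 8. Binary spaces. Case study: unbiased algorithms and Bayesian networks

In this section $\mathcal X=\{0,1\}^n$, which we identify with $\mathbb F_2^n$.

### 8.1. Unbiased algorithms

An unbiased algorithm [10] is invariant under complementing variables and permuting them. This includes any EDA whose structural and parametric learning ignores the names of the variables and of their values. Such an algorithm may have further symmetries, but only two outcomes are possible.

**Theorem 7.** *Let $n\ge7$, and let $\Gamma$ contain all translations and all permutations of the variables. Then either $\mathrm{bb}(f)\le2n+45$ for every injective $f$, or $\mathrm{bb}(f)\ge2^{n-4}$ for every $f$ with a unique optimum.*

**Proof.** Let $E$ be the subspace of vectors of even weight. If $v$ is not constant, some 3-cycle $c$ of the variables makes $v+cv$ a vector of weight two. Hence every $A_n$-invariant subspace has at most two elements or contains $E$.

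A block containing $0$ is preserved by translation by any of its elements, and by all permutations of the variables. It is therefore an invariant subspace. Consequently, the chain of blocks has one step $B'\subset B$ with $|B'|\le2$ and $B\supseteq E$, and at most two other steps, each of degree 2. Let $P$ be the primitive group of the large step.

Unless $P$ is of subset type with $m\ge9$, Lemma 2 gives $b(P)\le2n+42$. Theorem 2 then gives the first alternative.

Suppose that $P$ is of subset type with $m\ge9$. Its degree $\binom m\kappa^s$ is a power of two. By the Sylvester–Schur theorem [24], $\binom m\kappa$ has a prime factor greater than $\kappa$ when $m\ge2\kappa$. Thus $\kappa=1$, $m\ge16$ and $s\le n/4$.

The group $E\rtimes A_n$ stabilizes $B$, and so it permutes the $s$ coordinates of the tuples. The simple group $A_n$ does so trivially, since $s!<n!/2$. The same holds for $E$, because it is generated by the commutators $v+cv$ with $v\in E$ and $c\in A_n$. Both groups therefore preserve the partition of $B$ into $m$ equal parts given by the first coordinate.

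Let $Y$ be the part containing $0$. Its stabilizer in $E$ is $Y\cap E$, an $A_n$-invariant subspace of index at most $m$ in $E$. Since $|Y|\le2^n/16<|E|$, this subspace has at most two elements. It follows that $\theta\ge m\ge2^{n-2}$.

For $n\ge7$, we then have $\theta>4n$ and $\binom\theta2>2^n$. Thus $k=1$, and Corollary 1 gives $\mathrm{bb}(f)\ge\theta/4\ge2^{n-4}$. □

### 8.2. Factorizations given by Bayesian networks

For a fixed Bayesian network, the approximation step is
$$\mathcal M(q)(x)=\prod_{i=1}^nq(x_i\mid pa_i),$$
where undefined conditional probabilities are set to $1/2$. It commutes with complementing any variable, so its group $\Gamma$ is transitive. Let $\nu=\sum_i2^{|Pa_i|}$ be the number of free parameters.

We work directly with Definition 2, because $\Gamma$ can be larger than the matrix criterion of [4, Theorem 1] indicates. For the chain $X_1\to X_2\to X_3$, exchanging $x_1$ and $x_3$ only when $x_2=1$ commutes with $\mathcal M$, although it changes those matrices.

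Call a set of variables a *twin set* if its members are pairwise adjacent and have the same parents and the same children outside the set. Let $\omega$ be the largest size of a twin set.

**Proposition 2.** *For the group of a fixed Bayesian network, every injective $f$ satisfies*
$$(2^\omega+1)/2\le\mathrm{bb}(f)\le2\nu+1 .$$
*All but a fraction $2^{1-n}$ of the classes have ranking-based complexity polynomial in $\nu$.*

**Proof.** The factors of a twin set multiply to the joint conditional distribution of its variables given their outside parents. Every other factor is conditioned on all of these variables or on none. Hence each permutation of the $2^\omega$ configurations of a largest twin set commutes with $\mathcal M$. If this permutation is uniformly random, an algorithm must try $(2^\omega+1)/2$ configurations on average to reach the optimal one.

For the upper bound, let $W$ be the linear span of the functions $\log q$, where $q$ is strictly positive and $\mathcal M(q)=q$. The group $\Gamma$ preserves $W$. Each member of $W$ is a sum of functions of $(x_i,pa_i)$, so $\dim W\le2\nu$. Choose at most $2\nu$ points on which restriction of $W$ is injective.

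If $\sigma\in\Gamma$ fixes these points, then $w\circ\sigma=w$ for all $w\in W$. The space $W$ contains an injective function, namely the logarithm of a suitable product distribution. Hence $\sigma=1$, and the points form a base. Evaluating them determines the hidden symmetry, and one more evaluation reaches the optimum.

Corollary 1 now gives $\theta\le4n(2\nu+1)$. Since $n\le\nu$, the last statement follows from Theorem 4. □

For a factorization into disjoint marginals, we have $\nu\le n2^\omega$. The complexity of every class of injective functions is then $2^\omega$ up to a factor $O(n)$.

## 9. A note on non-injective functions and intransitive groups

Theorem 1 does not involve the objective function. If $f$ is arbitrary and has $r$ optima, a union bound in the proof of Corollary 1 gives
$$\mathrm{bb}(f)\ge\frac\theta{4r\log N}.$$
The upper bounds do not extend to all non-injective functions. A function that is constant except at its optimum has complexity $(N+1)/2$ under every transitive group. Plateaus are thus a separate source of difficulty.

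For an intransitive group, let $\Delta$ be the orbit of the optimum and let $\theta$ be the thickness of the group induced on $\Delta$. Corollary 1 and the bound $17\,\theta\log_\theta N$ remain valid. For the upper bound, we search only in $\Delta$. For the lower bound, we take $H$ to be the preimage of a subgroup of the induced group that maps onto $A_\theta$. Fact 1 applied on $\Delta$ gives an affected point there, which we conjugate to the optimum. The rest of Section 4 does not use transitivity.

## 10. Conclusions

We have determined, up to logarithmic factors, the black-box complexity of the classes of injective functions for every transitive symmetry group. Four conclusions follow for these groups: i) a polynomial number of evaluations is possible exactly when the thickness is polynomial, ii) the same condition governs almost all classes for ranking-based algorithms, as well as the existence of an EDA with that group which is efficient on some class, iii) an efficient algorithm necessarily has a very fine taxonomy, and iv) for the groups of unbiased algorithms, the complexity is either at most linear or exponential in the number of variables.

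These results describe what symmetry permits. They do not show that standard EDAs attain the upper bounds, and they do not bound the computation between evaluations. For a given transitive group, all classes of injective functions have the same unrestricted complexity. The differences between classes observed in [4] therefore arise from the use of ranks and from the particular update rule.

Two questions remain. One is to describe the ranking-based complexity of the exceptional classes that Theorem 4 leaves out. The other is whether an EDA can achieve the linear dependence on the thickness obtained in Theorem 3.

## References

[1] P. Larrañaga, J.A. Lozano (Eds.), Estimation of Distribution Algorithms: A New Tool for Evolutionary Computation, Kluwer, 2002.

[2] Y. Ollivier, L. Arnold, A. Auger, N. Hansen, Information-geometric optimization algorithms: a unifying picture via invariance principles, J. Mach. Learn. Res. 18 (2017) 1–65.

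[3] C. Echegoyen, A. Mendiburu, R. Santana, J.A. Lozano, On the taxonomy of optimization problems under estimation of distribution algorithms, Evol. Comput. 21 (2013) 471–495.

[4] C. Echegoyen, R. Santana, A. Mendiburu, J.A. Lozano, Comprehensive characterization of the behaviors of estimation of distribution algorithms, Theoret. Comput. Sci. 598 (2015) 64–86.

[5] A. Liefooghe, S. Verel, Inventory of the 12 007 low-dimensional pseudo-Boolean landscapes invariant to rank, translation, and rotation, arXiv:2604.05530, 2026.

[6] D.H. Wolpert, W.G. Macready, No free lunch theorems for optimization, IEEE Trans. Evol. Comput. 1 (1997) 67–82.

[7] C. Schumacher, M.D. Vose, L.D. Whitley, The no free lunch and problem description length, in: Proceedings of GECCO-2001, pp. 565–570.

[8] C. Igel, M. Toussaint, A no-free-lunch theorem for non-uniform distributions of target functions, J. Math. Model. Algorithms 3 (2004) 313–322.

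[9] S. Droste, T. Jansen, I. Wegener, Upper and lower bounds for randomized search heuristics in black-box optimization, Theory Comput. Syst. 39 (2006) 525–544.

[10] P.K. Lehre, C. Witt, Black-box search by unbiased variation, Algorithmica 64 (2012) 623–642.

[11] B. Doerr, C. Winzen, Ranking-based black-box complexity, Algorithmica 68 (2014) 571–609.

[12] J.E. Rowe, M.D. Vose, Unbiased black box search algorithms, in: Proceedings of GECCO-2011, pp. 2035–2042.

[13] D. Copeland, J. Pommersheim, Quantum query complexity of symmetric oracle problems, arXiv:1812.09428, 2018.

[14] S. Ben-David, A.M. Childs, A. Gilyén, W. Kretschmer, S. Podder, D. Wang, Symmetries, graph properties, and quantum speedups, arXiv:2006.12760, 2020.

[15] Symmetric quantum speedups come in even powers, and one quantum query has a sharp classical cost, arXiv:2612.25043, 2026.

[16] L. Babai, Graph isomorphism in quasipolynomial time, arXiv:1512.03547v2, 2016.

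[17] A. Maróti, On the orders of primitive groups, J. Algebra 258 (2002) 631–640.

[18] Z. Halasi, M.W. Liebeck, A. Maróti, Base sizes of primitive groups: bounds with explicit constants, J. Algebra 521 (2019) 16–43.

[19] J.D. Dixon, B. Mortimer, Permutation Groups, Springer, 1996.

[20] L. Babai, On the automorphism groups of strongly regular graphs I, in: Proceedings of ITCS 2014, pp. 359–368.

[21] E.M. Luks, Isomorphism of graphs of bounded valence can be tested in polynomial time, J. Comput. System Sci. 25 (1982) 42–65.

[22] P. Diaconis, R.L. Graham, Spearman's footrule as a measure of disarray, J. R. Stat. Soc. Ser. B 39 (1977) 262–268.

[23] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. 18 (1990) 1269–1283.

[24] P. Erdős, A theorem of Sylvester and Schur, J. London Math. Soc. 9 (1934) 282–288.
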